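# Ceteris Paribus Preference Identification from Random Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A CP-network with $n$ variables and in-degree $k$ can be learned in time $n^{O(k)}$ from passively observed comparisons that are *transparent*. Doing better for all distributions is as hard as learning $k$-juntas, even if the compared outcomes differ on a single variable.

We ask whether this barrier survives when the variables on which the outcomes differ are random. We first show that it does not: random transparent comparisons on one or two variables identify the network exactly in time $poly(n,2^k)$. We then determine the price of dropping transparency, and find that it depends on the *out-degree* $\Delta$. Time $poly(n)\,2^{O(\Delta+k\log k)}$ suffices, and up to $n^{\Theta(k)}$ this is optimal for statistical algorithms. Improving either term of the exponent by any method would give faster junta learning. We finally consider comparisons on a constant fraction of the variables. For bounded degree, $\Theta(\log n)$ of these are needed with transparency, and exponentially many without it.

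## 1 Introduction

CP-networks (CP-nets) describe a user's preferences by stating which value of each variable she prefers, all else being equal, given the values of a few parent variables [Boutilier *et al.*, 2004]. They can be elicited efficiently if the user answers well-chosen questions [Koriche and Zanuttini, 2010; Alanazi *et al.*, 2020]. Less is known when one can only observe her.

Dimopoulos, Michael and Athienitou [2009] showed that fitting a CP-net to observed comparisons is NP-hard, already when the compared outcomes differ on two variables. They isolated a tractable kind of comparison, called *transparent*, and gave a PAC-learner for such data that runs in time $n^{O(k)}$. They also explained this running time: *swaps*, which are comparisons on a single variable, can encode the problem of learning $k$-juntas. Passive learning was studied further by Chevaleyre *et al.* [2010], and the algorithm was evaluated by Michael and Papageorgiou [2013]. We know of no passive guarantee that is polynomial in the size of the network, and there is now cryptographic evidence for the hardness of juntas [Vardi, 2026].

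These results suggest that swaps are the most useful data, and that a second differing variable is a source of trouble. In this work we show that for random data the opposite holds. Random swaps remain as hard as juntas, but random transparent comparisons on at most two variables identify the CP-net in time $poly(n,2^k)$. The outcomes may come from any unknown smooth distribution. The reason is that a parent and its child take part together in more transparent comparisons than two unrelated variables do.

Without transparency, distant ancestors can pose as parents. We show how to see through this without any dominance tests, which are NP-hard [Boutilier *et al.*, 2004]. We also prove that the resulting cost is the right one. For statistical algorithms, the complexity of identification is polynomially related to
$$n\cdot 2^{\min\{\Delta+k\log k,\ k\log n\}},$$
and no other distribution over the differing variables lowers it. For comparisons on a constant fraction of the variables, transparency makes the difference between logarithmically and exponentially many observations.

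Several of our tools come from elsewhere. That pairs of nearby examples expose relevant variables underlies learning from random walks [Bshouty *et al.*, 2005] and from local queries [Awasthi *et al.*, 2013], and our smoothness condition is taken from the latter. In those models the learner sees the target function at both points, whereas ours sees neither value on a two-variable comparison. Our logarithmic bound parallels the reconstruction of Markov random fields by Bresler *et al.* [2013]. Our lower bounds combine new CP-net constructions with the standard statistical query argument for parities [Kearns, 1998; Blum *et al.*, 1994].

## 2 CP-networks

Let $\mathcal V$ be a set of $n$ binary variables. An *outcome* is an element $o\in\{0,1\}^{\mathcal V}$. We write $o_U$ for its restriction to $U$, and $o^S$ for the result of flipping the variables in $S$. Logarithms are in base 2.

**Definition 1.** *A **CP-net** $N$ assigns to each variable $X$ a table $f_X$, which gives the preferred value of $X$ as a function of the other variables. The **parents** $\mathrm{Pa}(X)$ are the variables on which $f_X$ depends. The variable $X$ is **settled** at $o$ if $o_X=f_X(o)$, and **improvable** otherwise.*

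All our CP-nets are acyclic. For $k,\Delta\ge1$, the class $\mathcal N_k$ contains those of in-degree at most $k$, and $\mathcal N_{k,\Delta}$ those that also have out-degree at most $\Delta$.

An *improving sequence* flips an improvable variable at each step. A *comparison* is a pair $(o,S)$ with $S\neq\emptyset$, and stands for $o^S\succ o$. It is *entailed* if and only if an improving sequence leads from $o$ to $o^S$. Entailment is a strict partial order [Boutilier *et al.*, 2004], so a swap $(o,\{X\})$ is entailed exactly when $X$ is improvable at $o$.

**Definition 2** ([Dimopoulos *et al.*, 2009])**.** *A comparison $(o,S)$ is **transparent** if every $X\in S$ is improvable at $o$ or settled at $o^S$.*

Transparent comparisons are entailed. To build the sequence, take the members of $S$ in topological order. Put each flip first if the variable is improvable at $o$, and last otherwise.

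## 3 Learning by Counting Comparisons

A distribution $\mu$ over outcomes is *$\alpha$-smooth* if each variable takes each value with probability at least $\alpha$, whatever the values of all other variables. The uniform distribution is $\frac12$-smooth.

**Definition 3** (Random Comparison Oracle)**.** *Let $\mu$ be $\alpha$-smooth, and let $\nu$ be a distribution over nonempty subsets of $\mathcal V$. Let $R$ be a set of comparisons entailed by $N$ that includes all the transparent ones. The **oracle** returns, in unit time, independent draws of $(o,S)$ from $\mu\times\nu$ conditioned on $(o,S)\in R$. It is **transparent** if $R$ contains only the transparent comparisons, and **full** if $R$ contains all entailed ones.*

One may think of a user who holds $o$ and is offered a random modification $S$, of which we hear only if she recognizes an improvement. She always recognizes the transparent improvements, and may or may not recognize the others. This is the oracle of Dimopoulos *et al.* [2009] for a particular family of distributions.

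**Definition 4** (Identification)**.** *An algorithm **identifies** a class of CP-nets if, given $\nu$, $\alpha$, the degree bounds, $\delta$, and an oracle for any $N$ in the class, it returns $N$ with probability at least $1-\delta$. It is not given $\mu$ or $R$.*

An identified CP-net predicts correctly under every future distribution. In lower bounds we take $\delta=1/3$.

We call $\nu$ *$\beta$-short* if it gives probability at least $\beta$ to every set of size one or two. The uniform distribution $\nu_{\le 2}$ over these sets is $n^{-2}$-short. For long comparisons we use $\nu_\lambda(S)\propto\lambda^{|S|}$, which selects each variable at rate $\lambda/(1+\lambda)$.

**Example 1.** *Suppose that $X$ prefers 1, $W$ prefers the value of $X$, and $Y$ prefers the value of $W$. There are four transparent comparisons with $S=\{X,W\}$, but only two with $S=\{X,Y\}$. The excess reveals the edge between $X$ and $W$.*

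*The full oracle, however, reports a third comparison with $S=\{X,Y\}$. Writing outcomes in the order $XWY$, it is witnessed by*
$$011\to001\to000\to100\to110.$$
*This detour through $W$ makes $X$ look like a parent of $Y$. Note that it starts where $W$ is improvable.*

Algorithm 1 builds the CP-net from the roots down. It uses estimates $\hat w_T(E)$ of the rate at which the variables in $T$ are changed, starting from an outcome in the set $E$. For a short $\nu$, the estimate is the observed frequency of "$S=T$ and $o\in E$", divided by $\nu(T)$.

**Algorithm 1** $identify$ (bound $k$, threshold $\gamma$)

```
A := ∅                            /* Variables with known tables */
while A ≠ V do
   for each Y outside A do
      D := { X in A : ŵ_{X,Y}(E_X) − ŵ_Y(E_X) > γ/2 }   /* Parent test */
      for each U in candidates(D) do
         if for every assignment u to U, exactly one value v
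               has ŵ_Y(o_U = u and o_Y = v) > γ/2 then  /* Table test */
            set f_Y(u) := 1 − v for every u; drop irrelevant parents
            add Y to A and continue the while loop
   return failure
return the constructed CP-net
```

The algorithm has two modes.

In *transparent mode*, $E_X$ is the set of outcomes at which $X$ is improvable. The only candidate is $D$ itself, provided that $|D|\le k$.

In *general mode*, $E_X$ also requires every child of $X$ in $A$ to be settled. This rules out detours, but may hide some parents. The candidates are therefore all sets $U$ with $D\subseteq U\subseteq A$ and $|U|\le k$ such that every member of $U$ reaches $D$ by a directed path inside $U$.

There are few such sets. Explore $U$ breadth-first from $D$, moving from children to parents in a fixed order. At most $k^2$ edges are inspected, and $U$ is determined by which inspections add a new member. The candidates can thus be listed from at most $\sum_{i\le k}\binom{k^2}{i}\le(ek)^k$ descriptions.

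## 4 Properties of the Learning Algorithm

We say that $U$ *can force* a set $E$ of outcomes if every assignment to $\mathcal V\setminus U$ extends to a member of $E$. By the chain rule, every assignment to $U$ has probability at least $\alpha^{|U|}$ given the other variables. So in this case
$$\mu(E)\ge\alpha^{|U|}.\tag{1}$$

Let $\mathrm{Tr}_T$ be the set of outcomes $o$ such that $(o,T)$ is transparent. In the next two lemmas, $A$ contains the parents of all its members, $X\in A$, $Y\notin A$, and $\mathrm{Pa}(Y)\subseteq A$. A parent of $Y$ is *lowest* if none of its children is a parent of $Y$.

**Lemma 1** (Excess of Comparisons)**.** *The set $E_X\cap\mathrm{Tr}_{\{X,Y\}}$ is the disjoint union of $E_X\cap\mathrm{Tr}_{\{Y\}}$ and*
$$P=\{o\in E_X : o_Y=f_Y(o)\ne f_Y(o^{\{X\}})\}.$$
*If $X\notin\mathrm{Pa}(Y)$, then $P=\emptyset$. In transparent mode, if $X\in\mathrm{Pa}(Y)$, then $\mathrm{Pa}(Y)\cup\{Y\}$ can force $P$. In general mode, if $X$ is a lowest parent of $Y$, then a set of at most $k+\Delta$ variables can force $P$.*

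*Proof.* On $E_X$, the variable $X$ meets the condition of Definition 2. If $Y$ is improvable at $o$, both comparisons are transparent. If $Y$ is settled, the swap is not transparent, and the other comparison is transparent exactly when $f_Y(o^{\{X\}})=1-o_Y$. This proves the first two claims.

To force $P$, first set $\mathrm{Pa}(Y)\setminus\{X\}$ so that $f_Y$ is sensitive to $X$, and then make $X$ improvable. In general mode, next settle the children of $X$ in $A$, in topological order. There are at most $\Delta-1$ of them, and none is a parent of $Y$. Finally settle $Y$. By acyclicity, no step undoes an earlier one. □

**Lemma 2** (Absence of Detours)**.** *In general mode, if $o\in E_X$ and $(o,\{X,Y\})$ is entailed, then it is transparent.*

*Proof.* Fix an improving sequence for the comparison. Between two flips of any variable, one of its parents must flip.

Suppose that some variable of $A\setminus\{X\}$ flips, and let $W$ be the topologically first such variable. It flips at least twice, and no parent of $W$ other than $X$ can flip. So $X$ is a parent of $W$, and it flips between the first two flips of $W$. The parents of $X$ precede $W$ and hence never flip, so $X$ flips only once. Therefore $W$ first flips while its parents still have their values in $o$. This is impossible, as $W$ is settled at $o$.

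Thus $X$ is the only member of $A$ that flips. When $Y$ first flips, its parents agree with $o$ or with $o^{\{X\}}$. Accordingly, $Y$ is improvable at $o$ or settled at $o^{\{X,Y\}}$. □

**Theorem 1** (Identification from Short Comparisons)**.** *Let $\nu$ be $\beta$-short.*

*(i) With the transparent oracle, $\mathcal N_k$ is identified in time $poly(n,1/\beta,\alpha^{-k},\log\frac1\delta)$.*

*(ii) With any oracle, $\mathcal N_{k,\Delta}$ is identified in time $(ek)^k\,poly(n,1/\beta,\alpha^{-(k+\Delta)},\log\frac1\delta)$.*

*Proof.* For (i) use transparent mode with $\gamma=\alpha^{2k+1}$. For (ii) use general mode with $\gamma=\alpha^{2k+\Delta}$.

As long as the tables in $A$ are correct, the events consulted belong to a family that depends only on $N$. Its size is $n^{O(k)}$ in (i) and $n^{O(k)}2^\Delta$ in (ii). By Hoeffding's inequality and a union bound, a sample within the stated bounds estimates all their probabilities to within $\beta\gamma/5$, with probability at least $1-\delta$. Assume that it does.

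Let $z=(\mu\times\nu)(R)\le1$. In every table test, and in every parent test with $\mathrm{Pa}(Y)\subseteq A$,
$$\bigl|\hat w_T(E)-\mu(E\cap\mathrm{Tr}_T)/z\bigr|\le\gamma/5.\tag{2}$$
In case (ii) this uses Lemma 2 and the fact that entailed swaps are transparent.

*Soundness.* Consider the event that $o_U=u$, $o_Y=v$, and $Y$ is improvable. If it is nonempty, then $U\cup\mathrm{Pa}(Y)\cup\{Y\}$ can force it, so it has probability at least $\gamma$ by (1). By (2), its estimate exceeds $\gamma/2$ exactly when $f_Y$ takes the value $1-v$ on some extension of $u$. Hence the table test succeeds exactly when $\mathrm{Pa}(Y)\subseteq U$, and it then returns the true table. In particular, $A$ always contains the parents of its members.

*Completeness.* If $A\ne\mathcal V$, some $Y\notin A$ has all its parents in $A$. By Lemma 1 and (2), the difference in its parent test is within $2\gamma/5$ of $\mu(P)/z$. So $D\subseteq\mathrm{Pa}(Y)$. By (1), the set $D$ contains all parents in transparent mode, and all lowest parents in general mode. Every parent reaches a lowest one by a path inside $\mathrm{Pa}(Y)$. Thus $\mathrm{Pa}(Y)$ is a candidate in either mode, and $A$ grows. □

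A CP-net of in-degree exactly $k$ has size at least $2^k$, so we obtain the following.

**Corollary 1.** *Fix $\alpha$, and let $\nu=\nu_{\le2}$. With the transparent oracle, a CP-net of known in-degree is identified in time polynomial in its size. With any oracle, the time is polynomial in $n$ when $\Delta=O(\log n)$ and $k=O(\log n/\log\log n)$.*

A long comparison can serve many tests at once, which reduces the sample drastically.

**Theorem 2** (Identification from Long Comparisons)**.** *Fix $k,\Delta,\alpha$. Let $\kappa=(2k+1)(k+\Delta+1)$, and fix $0<\lambda\le\alpha^{2k+1}/(320\kappa)$. With the transparent oracle, $\nu=\nu_\lambda$, and $n\ge1/(\alpha\lambda)$, the class $\mathcal N_{k,\Delta}$ is identified from $O(\log\frac n\delta)$ comparisons in time $O(n^3\log\frac n\delta)$.*

*Proof.* Use transparent mode with $\gamma=\alpha^{2k+1}/2$. Now let $\hat w_T(E)$ be the frequency of "$S\supseteq T$ and $o\in E$", divided by $\lambda^{|T|}$.

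Let $\pi$ be the distribution proportional to $\mu(o)\lambda^{|S|}$ over transparent pairs, where we also admit $S=\emptyset$. Then $\pi(|S|=1)\ge n\alpha\lambda\,\pi(S=\emptyset)\ge\pi(S=\emptyset)$. So on nonempty $S$ the oracle's distribution is $c\pi$, for some $c\in[1,2]$.

We first show that, for every $T$,
$$\pi(S\supseteq T)\le(2\lambda)^{|T|}.\tag{3}$$
For $S\supseteq T$, let $K$ be the set reachable from $T$ by directed paths inside $S$. No member of $S\setminus K$ has a parent in $K$, so $(o,S\setminus K)$ is transparent. Each particular value of $K$ therefore has probability at most $\lambda^{|K|}$. Moreover, $K$ can be partitioned into out-trees, one rooted at each member of $T$. Give a tree with $t$ vertices the weight $\lambda^t$. By induction from the sinks, the out-trees with a given root have total weight at most $\lambda(1+2\lambda)^\Delta\le2\lambda$. This gives (3).

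Now fix a test. Let $H=\mathrm{Pa}(Y)\cup\{X,Y\}$ for a parent test, and $H=\mathrm{Pa}(Y)\cup\{Y\}\cup U$ for a table test. Let $B$ consist of $H$ and its parents and children, so $|B|\le\kappa$. Define
$$\mu'(o)=\pi(\text{the outcome is }o\text{ and }S\cap B=\emptyset).$$
By (3), $\mu'$ has total mass at least $1-2\lambda\kappa\ge\frac12$. The ratio $\mu'(o)/\mu(o)$ does not depend on $o_H$. So, as in (1), any event that $H$ can force has $\mu'$-measure at least $\alpha^{2k+1}/2=\gamma$.

Let $T\subseteq H$ have size one or two. No edge joins $T$ to the complement of $B$, so
$$\pi(o\in E,\ S\cap B=T)=\lambda^{|T|}\mu'(E\cap\mathrm{Tr}_T).$$
By (3), the event that $S\cap B$ strictly contains $T$ has $\pi$-probability at most $\kappa(2\lambda)^{|T|+1}$. Hence the expectation of $\hat w_T(E)$ is within $16\kappa\lambda\le\gamma/10$ of $c\mu'(E\cap\mathrm{Tr}_T)$.

A sample of size $O(\log\frac n\delta)$ estimates all $n^{O(k)}$ probabilities to within $\lambda^2\gamma/10$. Then (2) holds with $c\mu'$ in place of $\mu/z$, and the proof of Theorem 1 applies. There are $O(n^3)$ tests, each reading a constant number of variables per comparison. □

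This sample size is optimal, since a comparison has $2n$ bits and $\mathcal N_{1,1}$ has at least $n!$ members. By contrast, at least $n$ swaps are needed even for CP-nets without edges: under uniform $\mu$, the sample says nothing about a variable that is never swapped.

## 5 The Price of Losing Transparency

Throughout this section $\mu$ is uniform and the oracle is full. We construct CP-nets in which detours hide the parents of one variable. This requires exact control over entailment.

A *parity net* is a CP-net in which every table is the parity of the parents, or its negation. Given $(o,S)$, define
$$\xi(W)=[W\text{ improvable at }o]-[W\text{ improvable at }o^S],\qquad F(W)=\xi(W)+\sum_{X\in\mathrm{Pa}(W)}F(X).$$
The next lemma extends to parity nets the flip counting that Bigot *et al.* [2013] used for trees. Empty sequences are allowed.

**Lemma 3** (Entailment in Parity Nets)**.** *In a parity net the following hold.*

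*(i) An improving sequence from $o$ to $o^S$ flips each $W$ at most $F(W)$ times.*

*(ii) If $F\ge0$ everywhere, some such sequence flips each $W$ exactly $F(W)$ times, and has each variable settled just before any flip of one of its parents.*

*(iii) For fixed $S$ and uniform $o$, the values $\xi(W)$ are independent, and each is either identically $0$ or uniform on $\{-1,1\}$.*

*Proof.* Each flip of a parent toggles $W$ between settled and improvable, and each flip of $W$ settles it. So if its parents flip $t$ times in total, $W$ flips at most $t+\xi(W)$ times. Part (i) follows by induction.

For (ii), insert the variables in topological order. Flip $W$ at the start if it is improvable, and again right after each flip of a parent. If $W$ is improvable at $o^S$, omit the last of these flips, which exists because $F(W)\ge0$. Then $W$ flips $F(W)$ times and ends with the right status, hence with the right value.

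For (iii), acyclicity makes the map from outcomes to status vectors a bijection. So the statuses at $o$ are independent and uniform. The status of $W$ at $o^S$ differs from that at $o$ exactly when $|S\cap(\mathrm{Pa}(W)\cup\{W\})|$ is odd. □

Let $M$ be a parity net with $r$ distinguished roots, called *inputs*. Write $x$ for their values and $w$ for the values of the other variables. For a boolean function $g$, let $N_g$ be $M$ together with a sink $Y$ whose table is $\varphi(g(x),w)$. Here $\varphi$ is fixed, and depends on its first argument for some $w$, so that $N_g$ determines $g$.

Call $(o,S)$ *feasible* if $F\ge0$ throughout $M$, and let $Q$ be $\mu\times\nu$ conditioned on feasibility. Let $a_g(o,S)$ indicate that $N_g$ entails $(o,S)$. This happens exactly when the pair is feasible and, if $Y\in S$, the table of $Y$ takes the value $1-o_Y$ somewhere along some improving sequence of $M$ from $o$ to $o^S$. The oracle is $Q$ conditioned on $a_g=1$. Since $o_Y$ is uniform and independent of everything else under $Q$,
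$$\mathbb E_Q[a_g]\ge\tfrac12.\tag{4}$$

**Definition 5** (Masking)**.** *The family $(N_g)$ is **$\eta$-masking** for $\nu$ if, outside an event of $Q$-probability at most $\eta$, the value $a_g(o,S)$ is the same for all $g$ whenever $S$ contains an input.*

If $S$ contains no input, then no input ever flips. So outside the exceptional event we always have $a_g=a_{g(x)}$, where $a_0$ and $a_1$ correspond to the two constant functions. A comparison is then worth no more than one labelled example of $g$. Recall that a *$j$-junta* is a function that depends on at most $j$ of its arguments.

**Lemma 4** (Three Masks)**.** *For $j\ge1$ there are families with the following properties.*

*(a) For any $r$, a family on $r+1$ variables that is $0$-masking for every $\nu$ supported on singletons, with $N_g\in\mathcal N_{j,1}$ for all $j$-juntas $g$.*

*(b) For $r\ge2$ and $m\ge2\lceil\log r\rceil$, a family on $r(2m+1)$ variables that is $e^{-m/16}$-masking for every $\nu$, with $N_g\in\mathcal N_{j+1,m+1}$ for all $j$-juntas $g$.*

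*(c) For $r=j^2$, a family on $j^2+4j+1$ variables that is $0$-masking for every $\nu$, with $N_g\in\mathcal N_{5j,5}$ for all $j$-juntas $g$.*

*These properties persist if isolated variables are added to $M$.*

*Proof.* (a) Let $M$ consist of the inputs, and let $f_Y=g(x)$. If $S$ is a single input, then $Y\notin S$, so $a_g=1$ on all feasible pairs.

(b) Give each input $X_i$ its own $m$ children, which prefer its value. Combine these children by a binary tree of two-parent parities, ending in a variable $Z_i$. Combine $Z_1,\dots,Z_r$ by a further such tree, of depth $\lceil\log r\rceil$, ending in $Z$. Let $f_Y=g(x)\oplus Z$.

Fix a set $S$ that contains an input $X_i$. Let $\sigma$ be the sum of $\xi$ over the $2m-1$ variables in the tree of $Z_i$. By Lemma 3(iii) and Hoeffding's inequality, $\Pr[\sigma\le-m/2]\le e^{-m/16}$. This event is decreasing in $\xi$, and feasibility is increasing in $\xi$. Under a product distribution, a decreasing and an increasing event are nonpositively correlated [Harris, 1960]. So the bound also holds conditioned on feasibility.

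For a feasible pair with $\sigma>-m/2$, we have $F(X_i)=1$ and $F(Z_i)=m+\sigma>\lceil\log r\rceil$. Each step from $Z_i$ towards $Z$ lowers $F$ by at most one, since the other parent has $F\ge0$. Hence $F(Z)>0$, and $Z$ flips in the sequence of Lemma 3(ii). That flip changes $f_Y$, so $f_Y$ takes both values, and $a_g=1$ for all $g$.

(c) Split the inputs into $j$ groups of size $j$. Give each group four *guards*, each of which prefers the parity of the group. Let $f_Y=g(x)$ if every group has exactly two guards equal to 1. Otherwise let $f_Y$ be the parity of all $4j$ guards.

Consider a feasible pair in which $S$ meets a group $G$. Every guard $W$ of $G$ has $F(W)\ge1+\xi(W)$.

Suppose first that all four guards have $F=0$. Then they have $\xi=-1$, so they are settled at $o$ and hence equal. By Lemma 3(i) they never flip. Thus $g$ is never consulted, and $a_g$ does not depend on it.

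Otherwise take the sequence of Lemma 3(ii), in which some guard of $G$ flips. Just before the first flip of an input of $G$, its four guards are settled and hence equal. Take a flip of one of them that is nearest in time to this moment. It changes the number of guards of $G$ equal to 1 between 0 and 1, or between 3 and 4. On both sides of this flip $f_Y$ is the parity of the guards. So $f_Y$ takes both values, and $a_g=1$ for all $g$.

None of these arguments is affected by isolated variables. □

An algorithm is *statistical* [Kearns, 1998] if it uses the oracle only by asking for probabilities of events, and succeeds for all answers that are within a tolerance $\tau\le1$ of the truth. If it asks $q$ questions, its *cost* is $q/\tau^2$. Algorithm 1 is statistical.

**Lemma 5.** *If a family is $\eta$-masking for $\nu$, then a statistical algorithm that identifies $N_g$ for all $j$-juntas $g$ has cost at least $\frac1{64}\min\{\eta^{-2},\binom rj\}$.*

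*Proof.* If $\tau<8\eta$ we are done, so assume $\eta\le\tau/8$. Let $g$ range over the $\binom rj$ parities of $j$ inputs, and let $\chi_g=(-1)^{g(x)}$. Put $a=(a_0+a_1)/2$. Put $d=(a_0-a_1)/2$ if $S$ contains no input, and $d=0$ otherwise. Outside the exceptional event, $a_g=a+d\chi_g$, and on it the two sides differ by at most 1.

If $S$ contains no input, feasibility depends only on the statuses of the other variables, so $x$ remains uniform under $Q$. For any event $E$, it follows that $\mathbb E_Q[1_E\,d\chi_g]$ is a Fourier coefficient of a function of $x$ that is bounded by $\frac12$ and does not depend on $g$. By Parseval's identity, it exceeds $\tau/8$ in absolute value for at most $16/\tau^2$ choices of $g$. Call these *bad* for $E$.

Suppose $g$ is bad neither for $E$ nor for the sure event. The true probability of $E$ is $\mathbb E_Q[1_Ea_g]/\mathbb E_Q[a_g]$. Replacing $a_g$ by $a$ changes the numerator and the denominator by at most $\tau/4$ each. By (4), it changes the ratio by at most $\tau$. So $\mathbb E_Q[1_Ea]/\mathbb E_Q[a]$, which does not depend on $g$, is a valid answer.

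Give this answer whenever it is valid, and fix the algorithm's coins. Its output is then the same for all but $16(q+1)/\tau^2$ choices of $g$. It therefore succeeds on at most $33q/\tau^2$ of them. Averaging over the coins gives $33q/\tau^2\ge\frac23\binom rj$. □

With Lemma 4(a), swaps alone have cost at least $\binom{n-1}{k}/64$, even on $\mathcal N_{k,1}$. Swaps are transparent, so the second variable in Theorem 1(i) is essential. The other two masks match Theorem 1(ii).

**Theorem 3** (Statistical Complexity of Identification)**.** *Let $n$ be sufficiently large, $k\le n^{1/4}$, $\Delta\ge5$, and*
$$L=\min\{\Delta+k\log k,\ k\log n\}.$$
*For every $\nu$, a statistical algorithm that identifies $\mathcal N_{k,\Delta}$ from the full oracle has cost $(n2^L)^{\Omega(1)}$. For $\nu=\nu_{\le2}$, cost and time $(n2^L)^{O(1)}$ suffice.*

*Proof.* For the upper bound, either use Theorem 1(ii), or let the candidates be all subsets of $A$ of size at most $k$. The latter needs only table tests, with $\gamma=2^{-2k-1}$, and costs $n^{O(k)}$.

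For the lower bound, let $m=\min\{\Delta-1,\lfloor k\log n\rfloor\}$, so that $L\le m+1+k\log k$. We show that the logarithm of the cost is $\Omega(\log n)$, $\Omega(k\log k)$, and $\Omega(m)$.

First, round all answers down to multiples of $\tau$. Distinguishing the $2^n$ CP-nets without edges requires $(1+1/\tau)^q\ge\frac23 2^n$. So the cost is at least $n-1$.

Second, if $k\ge5$, apply Lemmas 4(c) and 5 with $j=\lfloor k/5\rfloor$. The cost is at least $\binom{j^2}{j}/64\ge j^j/64$.

Third, let $r=\lfloor\sqrt n\rfloor$. If $k=1$ or $m<2\lceil\log r\rceil$, then $m=O(\log n)$ and the first bound suffices. Otherwise apply Lemmas 4(b) and 5 with $j=k-1$. The cost is at least $\frac1{64}\min\{e^{m/8},(r/j)^j\}$, and $(r/j)^j=2^{\Omega(k\log n)}$.

Both constructions have at most $n$ variables when $n$ is large. □

The same masks constrain arbitrary algorithms. The fastest known methods for learning $j$-juntas over $r$ variables from uniform examples take time $r^{\Theta(j)}$ [Mossel *et al.*, 2004; Valiant, 2015].

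**Theorem 4** (Reduction from Juntas)**.** *Let $\nu=\nu_{\le2}$, and consider exactly learning juntas from uniform examples with probability at least $\frac12$.*

*(i) If $\mathcal N_{k,\Delta}$ is identified in time $\psi(k)\,2^{o(\Delta)}poly(n)$ for a computable $\psi\ge1$, then $j$-juntas over $r$ variables are learned in time $poly(r,\psi(j+1))$.*

*(ii) If $\mathcal N_{k,5}$ is identified in time $k^{o(k)}poly(n)$, then $j$-juntas over $j^2$ variables are learned in time $j^{o(j)}$.*

*Proof.* Given an example $(x,g(x))$, extend $x$ to a uniform outcome $o$, draw $S$, and keep $(o,S)$ if $a_{g(x)}(o,S)=1$. The pair is kept whenever all members of $S$ are improvable at $o$, which has probability at least $\frac14$. By masking and (4), a kept pair is within total variation distance $2\eta$ of the oracle for $N_g$.

For (i) use Lemma 4(b). For constant $g$ the whole CP-net is a parity net, so Lemma 3 evaluates $a_0$ and $a_1$ in polynomial time. Take $m=\lceil C\log(r\,\psi(j+1))\rceil$. For a large enough constant $C$, the assumed running time is at most $e^{m/16}/20$, which is $poly(r,\psi(j+1))$. The total simulation error is then at most $\frac1{10}$.

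For (ii) use Lemma 4(c), where the simulation is exact. Only $Y$, the guards, and the at most two inputs in $S$ can flip. So exhaustive search evaluates $a_0$ and $a_1$ in time $2^{O(j)}$.

In both cases $g$ is read off the table of $Y$. □

For long comparisons, the loss of transparency removes the information itself. The case $\lambda=1$ below is the uniform distribution over all entailed comparisons.

**Theorem 5** (Long Comparisons without Transparency)**.** *Fix $0<\lambda\le1$. With the full oracle and $\nu=\nu_\lambda$, identifying $\mathcal N_{2,2}$ requires $2^{\Omega(n)}$ comparisons.*

*Proof.* Take a parity net on $X_1,\dots,X_{n-1}$ in which the parents of $X_i$ are $X_{i-1}$ and $X_{i-2}$, where these exist. Add a sink $Y$ that prefers either the value of $X_{n-1}$ or its negation. This gives two parity nets in $\mathcal N_{2,2}$.

Draw $o$ uniformly, and put each variable in $S$ independently with probability $p=\lambda/(1+\lambda)\le\frac12$. Each oracle is this distribution conditioned on entailment. Whatever the choices for the earlier variables, $\xi(X_i)=1$ with probability at least $p/2$.

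Suppose that $\xi(X_i)=\xi(X_{i+1})=1$. If $F$ is negative before $X_i$, neither net entails the pair. Otherwise $F(X_i),F(X_{i+1})\ge1$, and by induction $F(X_l)\ge1+1-1$ for all later $l$. Then $F(Y)\ge0$, and both nets entail the pair.

Taking $i=1$, both nets entail the pair with probability at least $p^2/4$. Taking disjoint pairs of consecutive indices, they disagree with probability at most $(1-p^2/4)^{\lfloor(n-1)/2\rfloor}$. The two oracles are therefore at total variation distance $2^{-\Omega(n)}$. □

## 6 Conclusions

When the differing variables are random, comparisons on two variables remove the junta barrier to passive CP-net learning. Transparency, first introduced as a condition under which one algorithm is complete, also governs the complexity of this problem. With it, the time is polynomial in the size of the network, and logarithmically many long comparisons suffice for bounded degree. Without it, the exponent becomes $\min\{\Delta+k\log k,\ k\log n\}$, and exponentially many long comparisons may be needed.

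Our lower bounds on time are unconditional only for statistical algorithms. Our upper bounds rely on the user not reporting pairs that her CP-net leaves incomparable, and this assumption cannot simply be dropped. In the CP-net of Lemma 4(a), a user could rank outcomes lexicographically by the inputs and consult $Y$ only to break ties. She would then reveal nothing beyond labelled examples of $g$. It remains to find which rules for resolving incomparability preserve efficient identification, and to extend the results to non-binary variables.
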